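\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\hU}{\widehat{U}}

\title{Exact simulation of Dyson Brownian bridges in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact algorithm simulates a diffusion without discretization error, provided one can sample the bridges of a candidate process with the same singularities. For a scalar diffusion with an entrance boundary, this role is played by the Bessel process. For $N$ mutually repelling particles it falls to $\beta$-Dyson Brownian motion, whose transition density has no tractable form. I show that, for every real $\beta\ge2$, the bridges of this process can be simulated exactly at an expected cost polynomial in $N$ and $\beta$. The bound is independent of the times and of the endpoints, which may contain collisions of any order. The key is an inequality for interlacing sequences, which implies that the $\beta$-corners process of random matrix theory is log-concave. The results give a polynomial-time exact algorithm for a class of singular particle systems, and a polynomial-time unbiased estimator, with prescribed relative error, of the multivariate Bessel function.
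\end{abstract}

\section{Introduction}

Retrospective rejection sampling \citep{BR05,BPR06} produces paths of a diffusion with exactly the right law, by proposing a Brownian path and inspecting it at finitely many random times. It works poorly when the drift is singular at a boundary. \citet{J13} observed that the remedy is to give the candidate the same singularity, and developed an exact algorithm for scalar diffusions with an entrance boundary using Bessel candidates. He ended by asking which other diffusions can serve as candidates. Neutral Wright--Fisher diffusions, and independent copies of them, have since been added to the list \citep{JS17,GHK21}. All of these candidates have a transition function which is an explicit mixture of standard laws.

In this paper I consider a setting in which entrance boundaries arise in high dimension and no such mixture is available. As an example, take $N$ particles on the line with
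\begin{equation}\label{eq:example}
dY_i=dB_i+\frac\beta2\sum_{j\ne i}\coth(Y_i-Y_j)\,dt,\qquad 1\le i\le N.
\end{equation}
Each gap between neighbours behaves near $0$ like a multiple of a Bessel process of dimension $\delta=\beta+1$. Independent Bessel candidates cannot remove these singularities together, because the walls $\{y_i=y_{i+1}\}$ are not orthogonal. The process that does remove them is that of \citet{D62}, in which $\coth u$ is replaced by $1/u$. To use it as a candidate we must be able to simulate its bridges, and the cost of doing so should not be exponential in the number of particles.

The main result (Theorem~\ref{thm:main}) is that this is possible for every real $\beta\ge2$. \emph{A point of a Dyson bridge can be simulated exactly at expected cost at most $C(\beta N)^C$, where $C$ is an absolute constant, whatever the times and the endpoints.} The range corresponds to $\delta\ge3$, and contains the dimensions $3$ and $4$ which occur in the applications of \citet{J13}. The proof represents the required point as the middle row of an array of $N^2$ interlacing variables with an elementary density. For $\beta>2$ about half of the factors of this density are log-convex. Nevertheless their product with the other half turns out to be log-concave (Theorem~\ref{thm:concave}).

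Several special cases were known. For $N=2$ the problem is that of the Bessel bridge \citep{MG10}. For $\beta=2$ the marginals are determinantal and can be sampled as in \citet{HKPV06}. The \emph{unconditioned} transition law can be sampled for all $\beta>0$, from the origin by the tridiagonal model of \citet{DE02}, and from any point by the recursion of \citet[Appendix~A]{F13}. This also covers bridges with one end at the origin. For other bridges I know of no earlier exact method of polynomial cost. Even at $\beta=4$ the matrix model does not provide one, since conditioning on the final eigenvalues makes the final eigenvectors non-uniform. Discretization schemes are studied by \citet{NT24}. The recent exact samplers of \citet{BJL26} for multivariate diffusions and bridges require bounded coefficients, and treat the dimension as fixed.

The closest earlier idea is due to \citet{LMV21}, who sample approximately from unitary Harish-Chandra--Itzykson--Zuber densities by passing to interlacing arrays. Theirs is the case $\beta=2$, in which the density of the array is log-linear. \citet{W23} has exploited log-concavity of the Dyson process on path space for $\beta\ge2$. What we need here is an explicit density in finitely many variables, valid also for endpoints on the boundary.

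Section~\ref{sec:EA} recalls the exact algorithm, and Section~\ref{sec:Dyson} the facts we need about the Dyson process. Log-concavity is proved in Section~\ref{sec:concave}, and Section~\ref{sec:sampler} explains how to sample exactly from a well-scaled log-concave density. These are combined in Section~\ref{sec:main}. Applications follow in Section~\ref{sec:app}, and limitations and open problems in Section~\ref{sec:disc}.

\section{Overview of the exact algorithm}\label{sec:EA}

Let $\mathbb P_x$ be the law on $[0,h]$ of a candidate diffusion started from $x$, with identity diffusion matrix, generator $\cL$ and transition density $p$. Let $\mathbb Q_x$ be the law of a target with generator $\cL+\nabla A\cdot\nabla$, where $A\in C^2$ has bounded gradient. The formulas of Girsanov and It\^o give
\begin{equation}\label{eq:girsanov}
\frac{d\mathbb Q_x}{d\mathbb P_x}(Y)=\exp\Big\{A(Y_h)-A(x)-\int_0^h\phi(Y_t)\,dt\Big\},\qquad \phi:=\cL A+\tfrac12|\nabla A|^2 .
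\end{equation}
If $|\phi|\le K$ we may proceed as follows \citep{BPR06,J13}.

\medskip
\noindent{\bf Exact algorithm (EA)}

\noindent\begin{tabular}{lp{0.85\textwidth}}
\hline
1. & Draw $Y_h$ from the density proportional to $p_h(x,\cdot)e^{A(\cdot)}$.\\
2. & Draw a unit-rate Poisson process $\{(\chi_j,\psi_j)\}$ on $[0,h]\times[-K,K]$.\\
3. & Draw the values $Y_{\chi_j}$ from the candidate bridge from $x$ to $Y_h$.\\
4. & If $\phi(Y_{\chi_j})\le\psi_j$ for all $j$, output the simulated points. Otherwise start again.\\
\hline
\end{tabular}
\medskip

Given the whole candidate path, Step 4 succeeds with probability
\[
\exp\Big\{-\int_0^h[\phi(Y_t)+K]\,dt\Big\}\ge e^{-2Kh},
\]
so by \eqref{eq:girsanov} the accepted path has law $\mathbb Q_x$. The decision depends on the path only through the simulated points, called the skeleton. Given the skeleton, the accepted path therefore consists of independent candidate bridges, and it can be revealed later at any further times.

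Throughout, \emph{cost} refers to the usual real-number model of exact simulation. Arithmetic operations, comparisons, exponentials, logarithms, memory accesses and uniform random variables each cost one unit, as does an evaluation of a function supplied as input. The letter $C$ denotes absolute constants. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

\section{The Dyson process}\label{sec:Dyson}

Let $N\ge2$ and $\theta:=\beta/2$. Put $\cW:=\{x\in\R^N:x_1\ge\dots\ge x_N\}$ and $\Delta(x):=\prod_{i<j}(x_i-x_j)$. The Dyson process is the solution in $\cW$ of
\begin{equation}\label{eq:dyson}
dX_i=dB_i+\theta\sum_{j\ne i}\frac{dt}{X_i-X_j},\qquad 1\le i\le N.
\end{equation}
There is a unique strong solution from every point of $\cW$, and for $\beta\ge1$ there are no collisions at positive times \citep{CL97}. The transition density is $p_t(x,y)=q_t(x,y)\Delta(y)^{2\theta}$, where
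\begin{equation}\label{eq:q}
q_t(x,y)=c_{N,\theta}\,t^{-N/2-\theta N(N-1)/2}\,e^{-(|x|^2+|y|^2)/(2t)}J(x/t,y),
\end{equation}
$c_{N,\theta}=(2\pi)^{-N/2}\prod_{j=1}^N\Gamma(\theta)/\Gamma(j\theta)$, and $J$ is the multivariate Bessel function of type $A$ \citep{BF97,RV98}. This function is positive and continuous on $\R^N\times\R^N$, and invariant under permutations of either argument. It satisfies
\[
J(x,y)=J(y,x),\qquad J(cx,y)=J(x,cy),\qquad J(0,y)=1.
\]

The kernel $q$ obeys the Chapman--Kolmogorov equation with respect to $\Delta(y)^{2\theta}dy$ at all points of $\cW$. It thus defines the bridge from $x$ to $z$ in time $T$ for all $x,z\in\cW$, with density at time $s$ equal to
\begin{equation}\label{eq:bridge}
\frac{q_s(x,y)\,q_{T-s}(y,z)}{q_T(x,z)}\,\Delta(y)^{2\theta}.
\end{equation}

We shall use an integral formula for $J$. A \emph{pattern} with top row $y$ is a family $\lambda=(\lambda^j_i)_{1\le i\le j\le N}$ with $\lambda^N=y$ which interlaces:
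\begin{equation}\label{eq:interlace}
\lambda^{j+1}_i>\lambda^j_i>\lambda^{j+1}_{i+1},\qquad 1\le i\le j<N.
\end{equation}
Let $\xi_j(\lambda):=\sum_i\lambda^j_i-\sum_i\lambda^{j-1}_i$, the second sum being empty when $j=1$. For $a\in\R^N$ and $y_1>\dots>y_N$,
\begin{equation}\label{eq:GK}
J(a,y)=\frac{\kappa_{N,\theta}}{\Delta(y)^{2\theta-1}}\int e^{\langle a,\xi(\lambda)\rangle}\prod_{j=1}^{N-1}\Big[\Delta(\lambda^j)^{2-2\theta}\prod_{i,l}|\lambda^j_i-\lambda^{j+1}_l|^{\theta-1}\Big]d\lambda,
\end{equation}
where $\kappa_{N,\theta}=\prod_{j=2}^N\Gamma(j\theta)/\Gamma(\theta)^j$ and the integral is over rows $1,\dots,N-1$ of the patterns with top row $y$. This is the iterated form of a recursion of \citet{GK02} and \citet{S17}; see also \citet[equation (1.2)]{GS21}. At $a=0$ the normalized integrand is the density of the $\beta$-corners process \citep{GM20}.

It is convenient to regroup the factors. For $\zeta_1<\dots<\zeta_n$ define
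\begin{equation}\label{eq:Psi}
\Psi(\zeta):=\prod_{i<j}(\zeta_j-\zeta_i)^{(-1)^{j-i+1}}.
\end{equation}
For even $n$, $1/\Psi$ is the modulus of the Cauchy determinant $\det[1/(\zeta_{2i}-\zeta_{2j-1})]$. Merge two consecutive rows of a pattern into an increasing sequence $\lambda^j\cup\lambda^{j+1}$. The rows alternate in this sequence, so
\[
\Psi(\lambda^j\cup\lambda^{j+1})=\frac{\prod_{i,l}|\lambda^j_i-\lambda^{j+1}_l|}{\Delta(\lambda^j)\Delta(\lambda^{j+1})}.
\]
Put
\[
\Pi(\lambda):=\prod_{j=1}^{N-1}\Psi(\lambda^j\cup\lambda^{j+1}),\qquad
D_a(\lambda):=\sum_{1\le i\le j<N}(a_j-a_{j+1})(y_i-\lambda^j_i).
\]
Summation by parts gives $\langle a,\xi(\lambda)\rangle=\langle a,y\rangle-D_a(\lambda)$, and \eqref{eq:GK} becomes
\begin{equation}\label{eq:lift}
J(a,y)\Delta(y)^\theta=\kappa_{N,\theta}\,e^{\langle a,y\rangle}\int e^{-D_a(\lambda)}\,\Pi(\lambda)^{\theta-1}\,d\lambda .
\end{equation}
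When $a\in\cW$, every term of $D_a$ is nonnegative.

\section{Log-concavity of interlacing arrays}\label{sec:concave}

The Hessian of $\log\Psi$ is an alternating sum of squares. We determine its sign by reducing it to a counting identity. Write $r_+=\max(r,0)$.

\begin{lemma}\label{lem:alt}
Let $\zeta_1<\dots<\zeta_n$ and $u\in\R^n$, and set $r_{ij}:=(u_j-u_i)/(\zeta_j-\zeta_i)$. Then
\begin{equation}\label{eq:alt}
\sum_{i<j}(-1)^{j-i+1}(r_{ij})_+\ge0\qquad\text{and}\qquad\sum_{i<j}(-1)^{j-i+1}r_{ij}^2\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $S\subseteq\{1,\dots,n\}$ and $k:=\sum_{j\in S}(-1)^j$. For fixed $j$ we have $\sum_{i<j}(-1)^{j-i+1}=(1+(-1)^j)/2$. Hence the sum of $(-1)^{j-i+1}$ over all pairs $i<j$ with $j\in S$ is $(|S|+k)/2$. Expanding $k^2$ shows that the pairs with both $i,j\in S$ contribute $(|S|-k^2)/2$. Subtracting,
\begin{equation}\label{eq:cut}
\sum_{i<j,\ i\notin S,\ j\in S}(-1)^{j-i+1}=\frac{k(k+1)}2\ge0,
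\end{equation}
because $k$ is an integer. The summand depends only on $j-i$, so the same inequality holds within any block of consecutive indices.

Next, for $i<j$,
\[
(r_{ij})_+=\iint_{p<q}\int_{\R}\ind(u_i\le c<u_j)\,\ind(p<\zeta_i,\ \zeta_j<q)\,\frac{2}{(q-p)^3}\,dc\,dp\,dq .
\]
Fix $(c,p,q)$. The indices $i$ with $\zeta_i\in(p,q)$ form a block. Apply \eqref{eq:cut} to this block, with $S$ the set of its indices for which $u_j>c$. This shows that the alternating sum of the integrands is nonnegative, and proves the first inequality.

Finally, replacing $u$ by $\pm u-c\zeta$ replaces every $r_{ij}$ by $\pm r_{ij}-c$. The second inequality therefore follows from the first and the identity
\[
r^2=2\int_0^\infty[(r-c)_++(-r-c)_+]\,dc. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:concave}
\begin{itemize}
\item[(a)] The function $\log\Psi$ is concave on $\{\zeta_1<\dots<\zeta_n\}$. Hence $\log\Pi$ is concave jointly in all entries of a pattern, including the top row, and the $\beta$-corners process has a log-concave density for every $\beta\ge2$.
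\item[(b)] If $\zeta,\zeta'$ are strictly increasing and $\zeta'_{i+1}-\zeta'_i\le t(\zeta_{i+1}-\zeta_i)$ for all $i$, then $\Psi(\zeta')\le t^{\lfloor n/2\rfloor}\Psi(\zeta)$.
\end{itemize}
\end{theorem}

\begin{proof}
The first two derivatives of $\log\Psi$ in the direction $u$ are
\[
\sum_{i<j}(-1)^{j-i+1}r_{ij}\qquad\text{and}\qquad-\sum_{i<j}(-1)^{j-i+1}r_{ij}^2 .
\]
The second is nonpositive by Lemma~\ref{lem:alt}. On the convex cone \eqref{eq:interlace} the order of the entries of $\lambda^j\cup\lambda^{j+1}$ is fixed, so this sequence is a linear function of $\lambda$. This proves (a).

For (b), the vector $u=t\zeta-\zeta'$ is nondecreasing, so all $r_{ij}\ge0$ along the segment from $\zeta'$ to $t\zeta$. By the first inequality in \eqref{eq:alt}, $\Psi(\zeta')\le\Psi(t\zeta)$. It remains to note that $\Psi$ is homogeneous of degree $\sum_{i<j}(-1)^{j-i+1}=\lfloor n/2\rfloor$.
\end{proof}

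\section{Exact simulation from a log-concave density}\label{sec:sampler}

Markov chain methods sample from log-concave densities approximately, whereas we need exact samples. The following statement combines known ideas. The lattice walk on a Lipschitz envelope goes back to \citet{AK91}. Its bias is removed by an exhaustive calculation which is carried out only with very small probability, as in \citet{GLMP24}. The telescoping product in part (b) is that of \citet{DFK91}. I give a full proof, since I do not know a reference for the form needed here.

\begin{proposition}\label{prop:sampler}
Let $H,R\ge1$ be given, and let $U:\R^d\to(-\infty,\infty]$ be a convex function such that
\begin{equation}\label{eq:scaled}
U(u)\le0\ \text{ for }\|u\|\le1,\qquad U(u)\ge\|u\|/R-H\ \text{ for all }u.
\end{equation}
Put $Z:=\int e^{-U}$. Using only evaluations of $U$, one can
\begin{itemize}
\item[(a)] simulate exactly from $e^{-U}/Z$, at expected cost at most $C(dHR)^C$;
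\item[(b)] for any $\eta\in(0,1)$, simulate a positive random variable with mean $Z$ and variance at most $\eta^2Z^2$, at expected cost at most $C\eta^{-2}(dHR)^C$.
\end{itemize}
\end{proposition}

The proof uses two standard results.
\begin{itemize}
\item[(I)] Let $F$ be log-concave on a convex body of Euclidean diameter $D$. If the body is partitioned into measurable sets $S_1,S_2,S_3$ with $\operatorname{dist}(S_1,S_2)\ge t$, then $\int_{S_3}F\ge(2t/D)\min(\int_{S_1}F,\int_{S_2}F)$ \citep{LS93}.
\item[(II)] Let $Q$ be a finite irreducible transition matrix, reversible for $\pi$, with diagonal entries at least $1/2$. Suppose $\sum_{c\in S,c'\notin S}\pi(c)Q(c,c')\ge\gamma\,\pi(S)$ whenever $\pi(S)\le1/2$. Then $|Q^\ell(c_0,c)/\pi(c)-1|\le(1-\gamma^2/2)^\ell/\min\pi$ for all $c_0,c,\ell$ \citep{SJ89}.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:sampler}]
In this proof, ``polynomial'' means bounded by $C(dHR)^C$. Note that $Z\ge1$.

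\emph{Step 1: a Lipschitz minorant of $U$.} Put $M:=2(H+d)$ and
\[
V(u,t):=tU(u/t)+M(t-1),\qquad \tU(u):=\inf_{t\ge1}V(u,t).
\]
The function $V$ is jointly convex, so $\tU$ is convex, and clearly $\tU\le U$. Taking $t=\max(1,\|u\|)$ gives $\tU(u)\le M\|u\|$. On the other hand,
\begin{equation}\label{eq:Vlower}
V(u,t)\ge U(u/t)+(M-H)(t-1)\ge \tfrac M2(t-2).
\end{equation}
In particular $\tU$ is finite. If $s>0$ and $\|w\|\le s$, convexity gives
\begin{equation}\label{eq:Vshift}
V(u+w,t+s)\le V(u,t)+sU(w/s)+Ms\le V(u,t)+Ms .
\end{equation}
Hence $\tU$ is $M$-Lipschitz for $\|\cdot\|$. Taking $w=0$ in \eqref{eq:Vshift} shows that $e^{-\tU(u)}\le M\int_1^\infty e^{-V(u,t)}dt$. Integrating over $u$ and using \eqref{eq:Vlower},
\begin{equation}\label{eq:mass}
\int e^{-\tU}\le MZ\int_1^\infty t^d e^{-(M-H)(t-1)}dt\le\frac{MZ}{M-H-d}=2Z .
\end{equation}
By \eqref{eq:Vlower}, only $t\le2\|u\|+2$ matters in the infimum. Let $\hU(u)$ be the minimum of $V(u,t)$ over the points $t=1,1+1/M,1+2/M,\dots$ not exceeding $2\|u\|+3$. Then $\tU\le\hU\le\tU+1$ by \eqref{eq:Vshift}, and $\hU(u)$ requires $O(M(1+\|u\|))$ evaluations of $U$.

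\emph{Step 2: an envelope.} Let $n$ be the least positive integer such that
\[
n\ge 2MR\,[H+d\log(8nRd)].
\]
It is polynomial, and $n\ge8$. Divide the cube $\{\|u\|\le n/M\}$ into $(2n)^d$ cells of side $1/M$, and put $\varepsilon:=(2n)^{-d}$. Define $G:=\exp\{3/2-\hU(c)\}$ on the cell with centre $c$, and $G(u):=\exp\{H-\|u\|/R\}$ outside the cube. Then $G\ge e^{-U}$ everywhere, and
\begin{equation}\label{eq:G}
e^{-\tU}\le G\le e^2e^{-\tU}\quad\text{on the cube}.
\end{equation}
The mass of $G$ outside the cube is at most
\[
e^{H-n/(2MR)}\int e^{-\|u\|/(2R)}du=e^{H-n/(2MR)}\,d!\,(4R)^d\le\varepsilon .
\]
Together with \eqref{eq:mass}, this gives $\int G\le 2e^2Z+\varepsilon\le16Z$. Rejection sampling from $G$ thus needs at most $16$ trials on average, and it suffices to sample from $\bar G:=G/\int G$.

The part of $G$ outside the cube is easily handled. There $\|u\|-n/M$ has density proportional to $(n/M+s)^{d-1}e^{-s/R}$, $s>0$, which is a mixture of $d$ gamma laws with integer shapes. Given its norm, $u$ is uniform on the surface of a cube. The mass of this part is an explicit finite sum.

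\emph{Step 3: a random walk on the cells.} Let $w(c)$ be the integral of $G$ over cell $c$, let $W:=\sum_c w(c)$, and let $\pi:=w/W$. Let $Q$ be the following Metropolis chain. With probability $1/2$ it holds. Otherwise it picks one of the $2d$ adjacent cells $c'$ uniformly and, if $c'$ lies in the cube, moves there with probability $\min(1,w(c')/w(c))$.

If $c,c'$ share the face $F$, then \eqref{eq:G} gives
\[
\pi(c)Q(c,c')=\frac{\min(w(c),w(c'))}{4dW}\ge\frac1{4dWM}\int_Fe^{-\tU}.
\]
Let $S$ be a set of cells with $\pi(S)\le1/2$. Apply (I) to $e^{-\tU}$ on the cube, whose diameter is $2n\sqrt d/M$, taking for $S_3$ the $t/2$-neighbourhood of the faces between $S$ and its complement. Letting $t\to0$ and using \eqref{eq:G}, the integral of $e^{-\tU}$ over these faces is at least $Me^{-2}W\pi(S)/(n\sqrt d)$. So (II) applies with $\gamma=1/(30d^{3/2}n)$.

The Lipschitz bound gives $\min\pi\ge\varepsilon e^{-2n-1}$. Fix any starting cell $c_0$, and take the polynomial number of steps
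\[
\ell:=\lceil2\gamma^{-2}(2n+1+2d\log 2n)\rceil .
\]
By (II), $\nu:=Q^\ell(c_0,\cdot)$ satisfies $\nu\le(1+\varepsilon)\pi$.

\emph{Step 4: removing the bias.} Since $\int G\ge1$, the probability of cell $c$ under $\bar G$ satisfies
\[
\bar G(c)\ge(1-\varepsilon)\pi(c)\ge(1-2\varepsilon)\nu(c).
\]
We may therefore sample from $\bar G$ as follows. With probability $1-2\varepsilon$, run the chain for $\ell$ steps and return a uniform point of the final cell. With probability $2\varepsilon$, compute all the weights $w(c)$, and compute the vector $\nu$ by $\ell$ multiplications with the sparse matrix $Q$. Then choose cell $c$ with probability $[\bar G(c)-(1-2\varepsilon)\nu(c)]/(2\varepsilon)$, or the exterior of the cube with the remaining probability, and sample from $G$ restricted to the chosen set.

The output has density exactly $\bar G$. The second branch costs a polynomial times the number of cells, which is $1/\varepsilon$. Its contribution to the expected cost is thus polynomial. This proves (a).

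\emph{Step 5: the normalizing constant.} Let $t:=1+1/M$ and $r_j:=t^j/H$ for $0\le j<k$, where $r_{k-1}$ is the first of these numbers to exceed $n/M$. Put $r_k:=\infty$ and $Z_j:=\int_{\|u\|\le r_j}e^{-U}$. The number $k$ is polynomial. Since $U(u/t)\le U(u)/t\le U(u)+H/M$, a change of variables gives
\[
Z_j\ge e^{-(d+H)/M}Z_{j+1}\ge Z_{j+1}/2,\qquad j<k-1.
\]
Also $Z_{k-1}\ge Z-\varepsilon\ge Z_k/2$.

After the dilation $u\mapsto Hu$, the restriction of $U$ to $\{\|u\|\le r_{j+1}\}$ satisfies \eqref{eq:scaled} with $RH$ in place of $R$, so (a) applies to it. The number of independent samples from this restriction needed to hit $\{\|u\|\le r_j\}$ is geometric. Its mean is $Z_{j+1}/Z_j\le2$ and its relative variance is at most $1$.

On $\{\|u\|\le r_0\}$, convexity gives $U(u)\le(1-r_0)U(0)\le U(0)+1$, and then $U(u)\ge2U(0)-U(-u)\ge U(0)-1$. So $(2r_0)^de^{-U(u)}$, with $u$ uniform on this cube, has mean $Z_0$ and relative variance at most $e^4$. Average each of these $k+1$ estimators over $\lceil Ck/\eta^2\rceil$ independent copies, and multiply the averages. This proves (b).
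\end{proof}

\section{An exact algorithm using the Dyson process}\label{sec:main}

Steps 1 and 3 of EA can be treated together. Let $a,b\in\cW$, and let $g:\R^N\to\R$ be a function which is $1$-Lipschitz for $|\cdot|$ and such that $|y|^2/2-g(y)$ is convex. Define a probability density on $\cW$ by
\begin{equation}\label{eq:f}
f_{a,b,g}(y)\propto e^{-|y|^2/2+g(y)}J(a,y)J(b,y)\Delta(y)^{2\theta}.
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $N\ge2$ and all real $\beta\ge2$.
\begin{itemize}
\item[(a)] For all $a,b,g$ as above, one can simulate exactly from $f_{a,b,g}$ at expected cost at most $C(\beta N)^C$.
\item[(b)] For all $x,z\in\cW$ and $0<t_1<\dots<t_k<T$, the values at $t_1,\dots,t_k$ of the Dyson bridge from $x$ to $z$ in time $T$ can be simulated exactly at expected cost at most $Ck(\beta N)^C$.
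\end{itemize}
\end{theorem}

Theorem~\ref{thm:concave} will supply convexity. The remaining difficulty is one of scale. The gaps of $a$ and $b$ may range over arbitrarily many orders of magnitude, and so may the widths of the target in different directions. We deal with this by an explicit change of variables, computed from shortest paths and a spanning tree.

\begin{proof}
Part (b) follows from (a). Indeed, put $\tau:=s(T-s)/T$. By \eqref{eq:q} and \eqref{eq:bridge}, the value of the bridge at time $s$ is $\sqrt\tau$ times a sample from $f_{a,b,0}$, with
\begin{equation}\label{eq:ab}
a=\frac{\sqrt\tau}{s}\,x,\qquad b=\frac{\sqrt\tau}{T-s}\,z .
\end{equation}
By the Markov property, the $k$ values can be drawn one after another in this way. We now prove (a).

\emph{Step 1: a log-concave array.} Let $v=(\lambda,\mu)$ consist of two patterns with a common, variable, top row $y$. Such arrays have $d:=N^2$ entries and form an open convex cone $\cK\subset\R^d$. Put $m:=a+b$ and
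\[
E(v):=\tfrac12|y-m|^2-g(y)+g(m)+D_a(\lambda)+D_b(\mu),\qquad \Pi(v):=\Pi(\lambda)\Pi(\mu).
\]
By two applications of \eqref{eq:lift}, $f_{a,b,g}$ is the $y$-marginal of the density on $\cK$ proportional to
\begin{equation}\label{eq:array}
e^{-E(v)}\,\Pi(v)^{\theta-1}.
\end{equation}
The function $E$ is convex and $\theta\ge1$. So \eqref{eq:array} is log-concave by Theorem~\ref{thm:concave}(a).

Call the differences $\lambda^{j+1}_i-\lambda^j_i$ and $\lambda^j_i-\lambda^{j+1}_{i+1}$, and their analogues for $\mu$, the \emph{gaps} of $v$. The total degree of $\Pi(v)$ is $N(N-1)\le d$. So Theorem~\ref{thm:concave}(b) shows that, for $v,v'\in\cK$ and $t\ge1$,
\begin{equation}\label{eq:compare}
\Pi(v')\le t^d\,\Pi(v)\quad\text{if each gap of $v'$ is at most $t$ times that of $v$.}
\end{equation}

\emph{Step 2: a polytope.} Let $v^*$ be the array with $y_i=\lambda^j_i=\mu^j_i=m_i$ for all $i\le j$. It lies in the closure $\overline\cK$, since $m\in\cW$. For $v\in\overline\cK$ let $\rho(v)$ be the largest of the numbers
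\[
|y_i-m_i|\quad(i\le N),\qquad (a_j-a_{j+1})(y_i-\lambda^j_i),\quad (b_j-b_{j+1})(y_i-\mu^j_i)\quad(i\le j<N).
\]
This is a positively homogeneous function of $v-v^*$. Define
\[
P:=\{v\in\overline\cK:\rho(v)\le1\}.
\]
This polytope is bounded, because all entries lie between $y_N$ and $y_1$. It has nonempty interior, because it contains all points of $\cK$ near $v^*$. Using the Lipschitz property of $g$ and the inequality $r^2/2-r\ge r-2$, we have
\begin{equation}\label{eq:Ebounds}
E\ge\rho-2\ \text{ on }\overline\cK,\qquad E\le\tfrac N2+\sqrt N+N(N-1)\le2d\ \text{ on }P .
\end{equation}

\emph{Step 3: a change of variables.} Number the entries of $v$ as $v_1,\dots,v_d$, and set $v_0:=0$. Each nontrivial inequality defining $P$ is an upper bound on a difference $v_p-v_q$. For such a system the numbers
\[
c_{pq}:=\max_{v\in P}(v_p-v_q),\qquad 0\le p,q\le d,
\]
are shortest-path lengths in the graph of constraints. They can all be computed with $O(d^3)$ additions and comparisons \citep[Sections 24.4 and 25.2]{CLRS09}. On $P$ the difference $v_p-v_q$ ranges over $[-c_{qp},c_{pq}]$, an interval of length $\omega_{pq}:=c_{pq}+c_{qp}$. This length is positive when $p\neq q$.

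For each $q$, define a point $v^{(q)}$ by $v^{(q)}_p:=c_{pq}-c_{0q}$. It belongs to $P$, because $c_{pq}-c_{p'q}\le c_{pp'}$. It also satisfies $v^{(q)}_p-v^{(q)}_q=c_{pq}$ for every $p$. Let $v^\circ$ be the average of these $d+1$ points. Each end of each range is attained by one of them, so
\begin{equation}\label{eq:centre}
-c_{qp}+\frac{\omega_{pq}}{d+1}\le v^\circ_p-v^\circ_q\le c_{pq}-\frac{\omega_{pq}}{d+1}.
\end{equation}
Gaps are nonnegative on $P$. Hence, if $v_p-v_q$ is a gap,
\begin{equation}\label{eq:gap}
v^\circ_p-v^\circ_q\ge\omega_{pq}/(d+1).
\end{equation}

Take a minimum spanning tree of the complete graph on $\{0,\dots,d\}$ with weights $\omega_{pq}$, and orient its $d$ edges arbitrarily. Put $\sigma:=2d(d+1)$. Define new coordinates, indexed by the edges $e=(p,q)$ of the tree, by
\begin{equation}\label{eq:coords}
u_e:=\frac{\sigma}{\omega_{pq}}\big[(v_p-v_q)-(v^\circ_p-v^\circ_q)\big].
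\end{equation}
This is an affine bijection of $\R^d$, inverted by summing along the tree from the vertex $0$. Set
\begin{equation}\label{eq:U}
U(u):=E(v)-(\theta-1)\log\frac{\Pi(v)}{\Pi(v^\circ)}-2\theta d\quad\text{if }v\in\cK,
\end{equation}
and $U(u):=\infty$ otherwise. This function is convex, and an evaluation costs $O(N^3)$.

\emph{Step 4: the upper bound in \eqref{eq:scaled}.} Every edge on the tree path between two vertices $p,q$ has weight at most $\omega_{pq}$, since otherwise exchanging it for $\{p,q\}$ would give a lighter tree. So if $\|u\|\le1$, every difference $v_p-v_q$ lies within
\[
\frac{d\,\omega_{pq}}\sigma=\frac{\omega_{pq}}{2(d+1)}
\]
of its value at $v^\circ$. By \eqref{eq:centre}, $v\in P$. By \eqref{eq:gap}, each gap of $v$ is at least half of the corresponding gap of $v^\circ$, and in particular $v\in\cK$. Now \eqref{eq:compare} and \eqref{eq:Ebounds} give
\[
U(u)\le2d+(\theta-1)d\log2-2\theta d\le0 .
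\]

\emph{Step 5: the lower bound in \eqref{eq:scaled}.} Let $v\in\cK$ and $\rho:=\rho(v)$. The three points $v^\circ$, $v^*$ and $v^*+(v-v^*)/(1+\rho)$ all lie in $P$. Therefore
\[
|(v_p-v_q)-(v^\circ_p-v^\circ_q)|\le(2+\rho)\,\omega_{pq}\qquad\text{for all }p,q .
\]
It follows that $\|u\|\le\sigma(2+\rho)$. By \eqref{eq:gap}, it also follows that each gap of $v$ is at most $(d+1)(3+\rho)$ times that of $v^\circ$. Using \eqref{eq:compare} and \eqref{eq:Ebounds} again,
\[
U(u)\ge\rho-2-\theta d\log[(d+1)(3+\rho)]-2\theta d .
\]
Since $\theta d\log(3+\rho)\le(3+\rho)/2+\theta d\log(2\theta d)$, we obtain
\[
U(u)\ge\frac\rho2-\frac72-\theta d\,[2+\log(\theta\sigma)]\ge\frac{\|u\|}{R}-H,
\]
where
\[
R:=2\sigma,\qquad H:=5+\theta d\,[2+\log(\theta\sigma)] .
\]
These constants depend only on $N$ and $\theta$, and are polynomially bounded in them. Proposition~\ref{prop:sampler}(a) now gives an exact sample $u$ from the density proportional to $e^{-U}$. The top row of the corresponding array $v$ has density $f_{a,b,g}$.
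\end{proof}

In summary, a point of the bridge is obtained as follows. The function $J$ is never evaluated.

\medskip
\noindent{\bf Simulation of a Dyson bridge at time $s$}

\noindent\begin{tabular}{lp{0.85\textwidth}}
\hline
1. & Compute $a$ and $b$ from \eqref{eq:ab}.\\
2. & Compute the numbers $c_{pq}$, the centre $v^\circ$ and a minimum spanning tree.\\
3. & Draw $u$ by Proposition~\ref{prop:sampler}(a), with $U$ given by \eqref{eq:U} and $g=0$.\\
4. & Recover $v$ from \eqref{eq:coords}, and output $\sqrt\tau$ times its top row.\\
\hline
\end{tabular}
\medskip

We can now use the Dyson process as a candidate. Consider the target
\begin{equation}\label{eq:target}
dY_i=dB_i+\Big[\theta\sum_{j\ne i}\frac1{Y_i-Y_j}+\partial_iA(Y)\Big]dt,\qquad Y(0)=x\in\cW,
\end{equation}
under the following assumptions.
\begin{itemize}
\item[(D1)] $A\in C^2(\R^N)$ is invariant under permutations of the coordinates, and $A$ and its first two derivatives can be evaluated.
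\item[(D2)] For a known $L>0$, we have $|\nabla A|\le L$, and the Hessian of $A$ has operator norm at most $L^2$.
\end{itemize}
By Girsanov's theorem, \eqref{eq:target} has a weak solution, unique in law.

\begin{theorem}\label{thm:EA}
Let $\beta\ge2$ and assume (D1--2). For every $x\in\cW$ and $T>0$, an exact skeleton of \eqref{eq:target} on $[0,T]$, including the value at $T$, can be simulated at expected cost at most $C(1+L^2T)(\beta N)^C$. The path can afterwards be revealed exactly at any further times, at expected cost at most $C(\beta N)^C$ for each draw between two known neighbouring points.
\end{theorem}

\begin{proof}
With the Dyson process as candidate, \eqref{eq:girsanov} holds with
\[
\phi(y)=\frac12|\nabla A(y)|^2+\frac12\sum_i\partial_i^2A(y)+\theta\sum_{i<j}\frac{\partial_iA(y)-\partial_jA(y)}{y_i-y_j}.
\]
By (D1), the derivative of $A$ normal to the hyperplane $\{y_i=y_j\}$ vanishes on that hyperplane. By (D2) and the mean value theorem, each quotient in the last sum is therefore at most $L^2$ in modulus. Hence $|\phi|\le K:=\theta N^2L^2$.

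Divide $[0,T]$ into $\lceil KT\rceil$ intervals of equal length $h\le1/K$, and run EA on each in turn. Each attempt uses at most two Poisson points on average, and succeeds with probability at least $e^{-2}$. If $x'$ is the current position, Step 1 of EA asks for $\sqrt h$ times a sample from $f_{x'/\sqrt h,\,0,\,g}$ with $g(y)=A(\sqrt h\,y)$. This $g$ is admissible because $hL^2\le1$, so Theorem~\ref{thm:main}(a) applies. Step 3 and any later filling in are covered by Theorem~\ref{thm:main}(b). The bounds in that theorem are uniform in the times and endpoints, so they hold also when these are random. Summing the costs gives the result.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Interacting particle systems}

Let
\[
A(y)=\sum_iF_1(y_i)+\sum_{i<j}F_2(y_i-y_j),
\]
where $F_1,F_2\in C^2(\R)$, $F_2$ is even, and the first and second derivatives of both are bounded by $B\ge1$. Then (D1--2) hold with $L=N^{3/2}B$. So a log-gas with such an external field and such an additional pair interaction can be simulated exactly, at a cost linear in $T$ and polynomial in $N$, from any initial configuration. The choice $F_1=0$, $F_2(r)=\theta\log(\sinh r/r)$ has $B=\theta$ and gives the example \eqref{eq:example}.

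A linear restoring force can be treated directly. If $X$ solves \eqref{eq:dyson} and $\alpha>0$, then $e^{-\alpha t}X((e^{2\alpha t}-1)/(2\alpha))$ solves the same equation with the additional drift $-\alpha X_i$. Thus Theorem~\ref{thm:main}(b) also covers the bridges of Dyson's Ornstein--Uhlenbeck process, with a bound independent of $\alpha$ and $T$.

\subsection{The Dyson process in the wide sense}

The motivating example of \citet{J13} is the Bessel process in the wide sense of \citet{W75}. Its $N$-particle version has a parameter $b\in\cW$ and transition density
\[
e^{-t|b|^2/2}\,p_t(x,y)\,\frac{J(b,y)}{J(b,x)} .
\]
Its drift contains the term $\nabla_y\log J(b,y)$, so that even an Euler step is hard to compute. However, its value at time $t$ is $\sqrt t$ times a sample from $f_{x/\sqrt t,\,\sqrt t\,b,\,0}$. For $\beta\ge2$ it can therefore be simulated exactly at expected cost at most $C(\beta N)^C$, uniformly in $x$, $b$ and $t$.

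\subsection{Transition densities and the multivariate Bessel function}

Likelihood methods based on the exact algorithm use unbiased estimators of transition densities \citep{BPRF06}. Here even the density of the candidate must be estimated. The standard numerical method for $J$ truncates a series of Jack polynomials \citep{KE06}, and the number of terms needed grows with the size of the arguments. In the next result the values $\Gamma(j\theta)$, $j\le N$, are regarded as given.

\begin{theorem}\label{thm:density}
Let $\beta\ge2$, $x,z\in\cW$, $T>0$ and $\eta\in(0,1)$. One can simulate a positive unbiased estimator of $q_T(x,z)$, with relative standard deviation at most $\eta$, at expected cost at most $C\eta^{-2}(\beta N)^C$. The same holds for $J(x,z)$, for all $x,z\in\R^N$.
\end{theorem}

\begin{proof}
Take $s=T/2$ in \eqref{eq:ab}, and $g=0$. By the Chapman--Kolmogorov equation, \eqref{eq:q} and \eqref{eq:lift}, $q_T(x,z)$ is an explicit multiple of the integral of \eqref{eq:array} over $\cK$. The map $u\mapsto v$ has Jacobian $\prod_e(\omega_e/\sigma)$, so this integral is an explicit multiple of $\int e^{-U}$. Now apply Proposition~\ref{prop:sampler}(b). For $J$, sort the coordinates of $x$ and $z$ and use \eqref{eq:q} with $t=1$.
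\end{proof}

In particular, $J$ has a fully polynomial randomized approximation scheme in our cost model for every $\beta\ge2$. This includes the quaternionic Harish-Chandra--Itzykson--Zuber integral, which is the case $\beta=4$.

\section{Discussion}\label{sec:disc}

For $\beta\ge2$, the Dyson process can take the place of the Bessel process in the exact algorithm. The cost is polynomial in the number of particles, and does not deteriorate as the endpoints approach the boundary. A candidate thus need not have a computable transition density. It is enough that its bridge marginals are projections of explicit, suitably scaled, log-concave laws.

These are results about complexity, and I have not implemented the algorithm. The degree of the polynomial is large, mainly because of the general-purpose lattice walk in Proposition~\ref{prop:sampler}. When a small bias is acceptable, any faster sampler for log-concave densities can be applied to \eqref{eq:U} instead. An exact sampler of low degree, designed for this particular density, would be valuable.

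The method does not reach $\beta<2$, although the boundary remains an entrance boundary for $1\le\beta<2$. There the factor $\Pi^{\theta-1}$ is log-convex, and choosing a different array cannot help. To see this, take $N=2$ and $a=b$. The rescaled gap $r$ has density proportional to $e^{-r^2/2}\,rI_\nu(\alpha r)^2$, with $\nu=\theta-1/2$ and $\alpha=(a_1-a_2)/\sqrt2$. The second derivative of $\log(\sqrt u\,I_\nu(u))$ is asymptotic to $(1-4\nu^2)/(4u^3)>0$ as $u\to\infty$. So for large $\alpha$ this density is not log-concave, and it cannot be a linear image of a log-concave law. Whether bridges can be simulated in polynomial time at $\beta=1$ remains open.

Two further extensions are natural. The first is to other root systems, especially type $B$, which describes repelling Bessel particles on a half-line. This would need a substitute for \eqref{eq:lift}. The second concerns the perturbed system \eqref{eq:target}. Its bridges can be simulated exactly by omitting Step 1 of EA, but our lower bound on the acceptance probability is then only $e^{-2KT}$. It would be interesting to know for which $A$ they can be simulated at a cost polynomial in both $N$ and $T$.

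\begin{thebibliography}{99}

\bibitem[Applegate and Kannan(1991)]{AK91}
Applegate, D. and Kannan, R. (1991). Sampling and integration of near log-concave functions. In \emph{Proc. 23rd ACM Symposium on Theory of Computing}, 156--163.

\bibitem[Baker and Forrester(1997)]{BF97}
Baker, T.~H. and Forrester, P.~J. (1997). The Calogero--Sutherland model and generalized classical polynomials. \emph{Comm. Math. Phys.}, {\bf 188}, 175--216.

\bibitem[Beskos and Roberts(2005)]{BR05}
Beskos, A. and Roberts, G.~O. (2005). Exact simulation of diffusions. \emph{Ann. Appl. Probab.}, {\bf 15}, 2422--2444.

\bibitem[Beskos et~al.(2006a)]{BPR06}
Beskos, A., Papaspiliopoulos, O., and Roberts, G.~O. (2006a). Retrospective exact simulation of diffusion sample paths with applications. \emph{Bernoulli}, {\bf 12}, 1077--1098.

\bibitem[Beskos et~al.(2006b)]{BPRF06}
Beskos, A., Papaspiliopoulos, O., Roberts, G.~O., and Fearnhead, P. (2006b). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. Ser. B}, {\bf 68}, 333--382.

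\bibitem[Blanchet et~al.(2026)]{BJL26}
Blanchet, J., Jin, J., and Liu, H. (2026). Exact simulation of multivariate diffusions and bridges. \emph{arXiv:2610.11330}.

\bibitem[C\'epa and L\'epingle(1997)]{CL97}
C\'epa, E. and L\'epingle, D. (1997). Diffusing particles with electrostatic repulsion. \emph{Probab. Theory Related Fields}, {\bf 107}, 429--449.

\bibitem[Cormen et~al.(2009)]{CLRS09}
Cormen, T.~H., Leiserson, C.~E., Rivest, R.~L., and Stein, C. (2009). \emph{Introduction to algorithms}, 3rd edition. Cambridge, MA: MIT Press.

\bibitem[Dumitriu and Edelman(2002)]{DE02}
Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. \emph{J. Math. Phys.}, {\bf 43}, 5830--5847.

\bibitem[Dyer et~al.(1991)]{DFK91}
Dyer, M., Frieze, A., and Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM}, {\bf 38}, 1--17.

\bibitem[Dyson(1962)]{D62}
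Dyson, F.~J. (1962). A Brownian-motion model for the eigenvalues of a random matrix. \emph{J. Math. Phys.}, {\bf 3}, 1191--1198.

\bibitem[Forrester(2013)]{F13}
Forrester, P.~J. (2013). The averaged characteristic polynomial for the Gaussian and chiral Gaussian ensembles with a source. \emph{J. Phys. A}, {\bf 46}, 345204.

\bibitem[Garc\'ia-Pareja et~al.(2021)]{GHK21}
Garc\'ia-Pareja, C., Hult, H., and Koski, T. (2021). Exact simulation of coupled Wright--Fisher diffusions. \emph{Adv. in Appl. Probab.}, {\bf 53}, 923--950.

\bibitem[G\"obel et~al.(2024)]{GLMP24}
G\"obel, A., Liu, J., Manurangsi, P., and Pappik, M. (2024). Perfect sampling from rapid mixing. arXiv preprint.

\bibitem[Gorin and Marcus(2020)]{GM20}
Gorin, V. and Marcus, A.~W. (2020). Crystallization of random matrix orbits. \emph{Int. Math. Res. Not.}, {\bf 2020}, 883--913.

\bibitem[Graczyk and Sawyer(2021)]{GS21}
Graczyk, P. and Sawyer, P. (2021). Sharp estimates for $W$-invariant Dunkl and heat kernels in the $A_n$ case. \emph{arXiv:2111.13529}.

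\bibitem[Guhr and Kohler(2002)]{GK02}
Guhr, T. and Kohler, H. (2002). Recursive construction for a class of radial functions. I. Ordinary space. \emph{J. Math. Phys.}, {\bf 43}, 2707--2740.

\bibitem[Hough et~al.(2006)]{HKPV06}
Hough, J.~B., Krishnapur, M., Peres, Y., and Vir\'ag, B. (2006). Determinantal processes and independence. \emph{Probab. Surv.}, {\bf 3}, 206--229.

\bibitem[Jenkins(2013)]{J13}
Jenkins, P.~A. (2013). Exact simulation of the sample paths of a diffusion with a finite entrance boundary. \emph{arXiv:1311.5777}.

\bibitem[Jenkins and Span\`o(2017)]{JS17}
Jenkins, P.~A. and Span\`o, D. (2017). Exact simulation of the Wright--Fisher diffusion. \emph{Ann. Appl. Probab.}, {\bf 27}, 1478--1509.

\bibitem[Koev and Edelman(2006)]{KE06}
Koev, P. and Edelman, A. (2006). The efficient evaluation of the hypergeometric function of a matrix argument. \emph{Math. Comp.}, {\bf 75}, 833--846.

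\bibitem[Leake et~al.(2021)]{LMV21}
Leake, J., McSwiggen, C.~S., and Vishnoi, N.~K. (2021). Sampling matrices from Harish-Chandra--Itzykson--Zuber densities with applications to quantum inference and differential privacy. In \emph{Proc. 53rd ACM Symposium on Theory of Computing}, 1384--1397.

\bibitem[Lov\'asz and Simonovits(1993)]{LS93}
Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, {\bf 4}, 359--412.

\bibitem[Makarov and Glew(2010)]{MG10}
Makarov, R.~N. and Glew, D. (2010). Exact simulation of Bessel diffusions. \emph{Monte Carlo Methods Appl.}, {\bf 16}. \emph{arXiv:0910.4177}.

\bibitem[Ngo and Taguchi(2024)]{NT24}
Ngo, H.-L. and Taguchi, D. (2024). Numerical schemes for radial Dunkl processes. \emph{arXiv:2404.05113}.

\bibitem[R\"osler and Voit(1998)]{RV98}
R\"osler, M. and Voit, M. (1998). Markov processes related with Dunkl operators. \emph{Adv. in Appl. Math.}, {\bf 21}, 575--643.

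\bibitem[Sawyer(2017)]{S17}
Sawyer, P. (2017). A Laplace-type representation of the generalized spherical functions associated with the root systems of type $A$. \emph{Mediterr. J. Math.}, {\bf 14}, 147.

\bibitem[Sinclair and Jerrum(1989)]{SJ89}
Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.}, {\bf 82}, 93--133.

\bibitem[Watanabe(1975)]{W75}
Watanabe, S. (1975). On time inversion of one-dimensional diffusion processes. \emph{Z. Wahrscheinlichkeitstheorie und Verw. Gebiete}, {\bf 31}, 115--124.

\bibitem[Wu(2023)]{W23}
Wu, X. (2023). Applications of optimal transport to Dyson Brownian motions and beyond. arXiv preprint.

\end{thebibliography}
\end{document}
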